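# Oracle Drift without Curvature in Nonstationary Weighted Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the oracle drift, the excess risk that the minimizer of weighted past risks incurs at the target time. Brock and Nagler (2026a) prove a quadratic drift bound for differentiable parametrized classes with a curved target risk. We remove both the parametrization and the curvature. For every class, loss and weight profile, we bound the time-averaged oracle drift, apart from a one-step term, by the movement of the oracles alone, and we determine the optimal constant exactly. It equals one precisely for renewal profiles, which include exponential weights. For uniform windows it equals the window length. If the risks vary smoothly in time, a quadratic bound also holds at most individual times, simultaneously for all weights. At a prescribed time the quadratic bound can fail, and we find the sharp exponent. For linear regression with arbitrary feature drift, exponential weights attain the minimax rate up to absolute constants, whereas every fixed window loses a power of the dimension.

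## 1 Introduction

Let $X_1,X_2,\ldots$ have marginal laws $P_1,P_2,\ldots$, and let $R_i(h)=\mathbb E_{P_i}[L(X,h)]$ be the risk of a hypothesis $h\in\mathcal H$. To predict at time $t$, weighted empirical risk minimization (ERM) takes weights $w_1,\ldots,w_{t-1}\ge0$ that sum to one and returns
$$\hat h_w\in\arg\min_{h\in\mathcal H}\sum_{i<t}w_iL(X_i,h).$$
Write $R^w=\sum_{i<t}w_iR_i$. The oracles $\bar h_w$ and $\bar h_i$ minimize $R^w$ and $R_i$ over $\mathcal H$. We assume throughout that risks are finite and minimizers exist. The in-class excess risks are
$$E_i(h)=R_i(h)-R_i(\bar h_i),\qquad E^w(h)=R^w(h)-R^w(\bar h_w).$$
Even with exact knowledge of the past risks, weighting incurs the *oracle drift* $D_t=E_t(\bar h_w)$.

**Related Work.** Classical analyses use the discrepancy $\operatorname{dis}(P_i,P_j)=\sup_h|R_i(h)-R_j(h)|$ (Mohri and Muñoz Medina, 2012; Hanneke and Yang, 2019; Mazzetto and Upfal, 2023). They cover general classes but are first order in the drift.

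Existing quadratic bounds for weighted ERM need more structure. Huang and Wang (2025) assume strong convexity, and Brock and Nagler (2026b) assume bounded density ratios. Our starting point is Theorem 3.1 of Brock and Nagler (2026a),
$$\|\bar h_w-\bar h_t\|_{L_2(P_t)}^2\le L_w^2\Delta_w^2/c_w^2 .\tag{1}$$
It requires a parametrization with differentiable risks, Lipschitz constant $L_w$, and a feasible segment between the two oracles. Here $\Delta_w$ bounds the gradient mismatch and $c_w>0$ is the curvature of $R_t$ along that segment. For well-specified square loss, the left side equals $D_t$. The authors point out that (1) may give no control when the curvature degenerates. Appendix A describes the origins of our techniques.

**Problem Formulation.** We ask how large the oracle drift can be when only the movement of the individual oracles is controlled, for example by
$$E_i(\bar h_\tau)\le\kappa^2|\tau-i|^{2\nu}\quad\text{for all }i,\tau,\qquad \nu\in(0,1].\tag{2}$$
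For well-specified square loss, (2) says $\|\bar h_\tau-\bar h_i\|_{L_2(P_i)}\le\kappa|\tau-i|^\nu$. The condition bounds risks only from above, so it allows flat directions, multiple minimizers and nonconvex classes.

**Contribution.**

1. We bound the averaged oracle drift for all classes and losses, with the exact constant for every weight profile (Theorem 3.1). For exponential weights, the bound has a matching lower bound on every instance, up to a one-step term (Corollary 3.2).
2. We determine the sharp curvature-free exponent at a prescribed time (Proposition 3.3). It is below two, so averaging or exceptional times cannot be avoided.
3. For smoothly varying risks, we prove a quadratic bound at most times, uniformly over all weights. At these times, the estimation bound needs no norm equivalence across distributions (Theorems 3.4 and 3.5).
4. For regression, we obtain the rates of Brock and Nagler (2026a) on average over time, without conditioning, feature smoothness or mixing. We prove that uniform windows cannot attain the rate for linear models (Sections 4 and 5).

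## 2 Related Drift Measures

A *profile* is a sequence $\omega_0,\omega_1,\ldots\ge0$ with $\omega_0>0$, $\sum_j\omega_j=1$ and $\bar\omega=\sum_jj\omega_j<\infty$. At time $t\ge2$ it generates the weights $w_i\propto\omega_{t-1-i}$. Exponential weights with horizon $s>1$ have $\omega_j=\varrho^j/s$, where $\varrho=1-1/s$. The uniform window of length $s$ has $\omega_j=s^{-1}\mathbf 1\{j<s\}$.

**Oracle Spread.** Define
$$F_t(h)=\sum_{i<t}\omega_{t-1-i}E_i(h),\qquad m_t=\min_{h\in\mathcal H}F_t(h).$$
The minimum is attained at $\bar h_w$. The *spread* $m_t$ measures how well one hypothesis can serve all recent distributions. It vanishes whenever they share an oracle, however much the risk surfaces change. For exponential weights, $\sum_j\omega_jj^2\le2s^2$, so (2) and Jensen's inequality give
$$m_t\le F_t(\bar h_{t-1})\le2\kappa^2s^{2\nu}.\tag{3}$$

**The Last Step.** The weighted risk contains no information on the change from $P_{t-1}$ to $P_t$. We separate this step by writing $D_t^\circ=E_{t-1}(\bar h_w)$. Since $\sup_h|E_i(h)-E_j(h)|\le2\operatorname{dis}(P_i,P_j)$,
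$$|D_t-D_t^\circ|\le2\operatorname{dis}(P_{t-1},P_t).\tag{4}$$
This term does not grow with the horizon. It cannot be omitted in general, because $\omega_0=1$ gives $m_t=0$ on every instance. We set $F_t=0$ and $m_t=D_t=D_t^\circ=0$ for $t\le1$.

**Second Variation.** For a sequence of length $n$, let
$$V=\operatorname{dis}(P_1,P_2)+\sum_{i=2}^{n-1}\sup_h|R_{i+1}(h)-2R_i(h)+R_{i-1}(h)|.$$
If $R_i(h)=r(i/n,h)$ and the first two time derivatives of $r$ are uniformly bounded, then $V\lesssim1/n$. The oracles may still jump.

Section 3 gives the general results, and Sections 4 and 5 treat regression.

## 3 General Results

### 3.1 Oracle Drift

The relevant property of a profile is how much of it can be assembled from its own delayed copies. Call $f_1,f_2,\ldots\ge0$ *admissible* if
$$\sum_{d=1}^jf_d\,\omega_{j-d}\le\omega_j\qquad\text{for all }j\ge1,\tag{5}$$
and define
$$C(\omega)=\min_{f\text{ admissible}}\frac{1-\sum_df_d}{\omega_0}.$$
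We call $\omega$ a *renewal profile* if some $f\ge0$ satisfies (5) with equality for all $j$.

**Theorem 3.1.** *Let $\omega$ be a profile, and let the class, loss and distributions be arbitrary.*

*(i) For every $n$,*
$$\sum_{t\le n}D_t^\circ\le C(\omega)\Big(\sum_{t\le n}m_t+\bar\omega\max_{t\le n}m_t\Big).$$

*(ii) We have $C(\omega)\ge1$, with equality if and only if $\omega$ is a renewal profile. In that case, at every time $t$,*
$$\sum_{j\ge0}\omega_jD_{t-j}^\circ\le m_t .$$

*(iii) Let $\psi$ be bounded and nondecreasing with $\psi(0)=0$. Over all problems that admit oracles with $E_i(\bar h_\tau)\le\psi(|\tau-i|)$ for all $i,\tau$,*
$$\sup\ \limsup_{n\to\infty}\frac1n\sum_{t\le n}D_t^\circ=C(\omega)\,\inf_{d\in\mathbb N_0}\sum_{j\ge0}\omega_j\,\psi(|j-d|).$$

The problem-dependent factor $L_w^2/c_w^2$ of (1) has disappeared. The only constant depends on the weights, which the user chooses. It separates the common families sharply.

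- **Exponential weights** have $C(\omega)=1$, by taking $f_1=\varrho$ and $f_d=0$ for $d>1$.
- **Log-convex profiles** have $C(\omega)=1$. Indeed, Kaluza (1928) proved that if $\omega_j>0$ and $\omega_j^2\le\omega_{j-1}\omega_{j+1}$ for all $j\ge1$, then the sequence $f$ solving (5) with equality is nonnegative. This covers power laws and mixtures of exponential weights.
- **Finitely supported profiles** have $C(\omega)=1/\omega_0$. If $J$ is the last index with $\omega_J>0$, then (5) at $j=J+d$ forces $f_d=0$. A uniform window therefore has $C(\omega)=s$.

For exponential weights, the bound has a converse on every instance.

**Corollary 3.2.** *For exponential weights and every $t\ge2$,*
$$\Big(1-\frac1s\Big)m_t\ \le\ \sum_{j\ge0}\omega_jD_{t-j}\ \le\ m_t+2\max_{i<t}\operatorname{dis}(P_i,P_{i+1}).$$

Thus the spread determines the oracle drift, averaged over a single horizon, up to $m_t/s$ and the last step. In particular, no valid drift bound, including one derived from (1), can have a local average below $(1-1/s)m_t$.

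Suppose that (2) holds and $\operatorname{dis}(P_i,P_\tau)\le\kappa|\tau-i|^\nu$. The upper bound is then $2\kappa^2s^{2\nu}+2\kappa$, while the discrepancy bound has order $\kappa s^\nu$. The next result shows that some averaging is necessary for this.

**Proposition 3.3.** *Consider exponential weights with $s\ge4$, a time $t>2s+1$, and $s^{-(\nu+1)}\le\kappa s^\nu\le1$. Over all problems that satisfy (2) and $\operatorname{dis}(P_i,P_\tau)\le\kappa|\tau-i|^\nu$ for $i,\tau\le t$,*
$$\sup D_t\asymp(\kappa s^\nu)^{(2\nu+1)/(\nu+1)},$$
*with constants depending only on $\nu$. The lower bound holds already for linear regression in two dimensions.*

For Lipschitz drift, the exponent at a prescribed time is $3/2$. When the risks have small second variation, the exponent two returns at most individual times. This holds for arbitrary weights and does not need (2).

**Theorem 3.4.** *Let the class, loss and distributions be arbitrary, and let $\eta\in(0,1)$. There is a deterministic set $\mathcal T_\eta$ of at most $\eta n$ times such that, for all $t\in\{2,\ldots,n\}\setminus\mathcal T_\eta$ and all weight vectors $w$,*
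$$\sup_{h\in\mathcal H}\Big(\sqrt{E_t(h)}-\sqrt{E^w(h)}\Big)^2\le\frac{36\,V}{\eta n}\,Q_w,\qquad Q_w=\sum_{i<t}w_i(t-i)^2 .$$
*In particular, $D_t\le36\,VQ_w/(\eta n)$.*

For $V\lesssim1/n$, the oracle drift is $O((s/n)^2/\eta)$, while the discrepancy can have order $s/n$.

The dependence on $\eta$ is optimal. Take $X_i\sim\mathrm{Bernoulli}(i/n)$ with $n$ even, $\mathcal H=\{0,1\}$ and zero-one loss, so that $V=1/n$. At $t=n/2+j$ with $1\le j<n/2$, the window of length $2j$ has $\bar h_w=0$ and $Q_w\le4j^2$. Hence $D_t=2j/n\ge VQ_w/(2\eta n)$ whenever $j\le\eta n$.

The proofs are given in Appendix B.1.

### 3.2 Estimation

Theorem 3.2 of Brock and Nagler (2026a) transfers estimation bounds to time $t$ by assuming that all norms $L_2(P_i)$ are equivalent on differences of hypotheses. Theorem 3.4 provides this transfer without that assumption.

Let $\mathcal W$ be a class of weight vectors and $P_w=\sum_iw_iP_i$. We keep only their Bernstein and boundedness conditions:

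- **(B1)** $E^w(h)\ge\|h-\bar h_w\|_{L_2(P_w)}^2$ for all $w\in\mathcal W$ and $h\in\mathcal H$.
- **(B2)** $0\le L\le1$ and $|L(x,h)-L(x,h')|\le|h(x)-h'(x)|$.

Let $b$ be a positive integer with $n\beta(b)/b\le\delta$, where $\beta(\cdot)$ denotes the $\beta$-mixing coefficients. Write $N_1$ and $N_\infty$ for the covering numbers at radius $1/n$ of $\mathcal W$ in $\ell_1$ and of $\mathcal H$ in the supremum norm.

**Theorem 3.5.** *Assume (B1) and (B2), and fix $\delta\in(0,1)$ and $t\in\{2,\ldots,n\}\setminus\mathcal T_\eta$. With probability at least $1-2\delta$, for all $w\in\mathcal W$,*
$$R_t(\hat h_w)-R_t(\bar h_t)\le74\,b\,\|w\|_\infty\log\frac{4N_1N_\infty}{\delta}+\frac{72\,V}{\eta n}\,Q_w .$$

Windows and exponential weights satisfy $\|w\|_\infty\le2\|w\|_2^2$, so the first term is a fast rate in the effective sample size. The proof is given in Appendix B.2.

## 4 Linear Regression

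**Setup.** Let $X_t=(Y_t,Z_t)$ with $|Y_t|\le B$, $Z_t\in\mathbb R^p$ and $\|Z_t\|_2\le1$. We use square loss and $\mathcal H=\{z\mapsto\beta^\top z:\|\beta\|_2\le B\}$. We assume that the regression function $h_t^*(z)=\beta_t^{*\top}z$ belongs to $\mathcal H$. Condition (2) then follows from $\|\beta_i^*-\beta_\tau^*\|_2\le\kappa|\tau-i|^\nu$, whatever the feature distributions are. Write $\hat h_t$ for the predictor used at time $t$, with $\hat h_1\in\mathcal H$ arbitrary. The proofs are given in Appendix C.

### 4.1 Oracle Drift and Excess Risk

In linear models, the last step can be absorbed into a term of the size of the estimation error.

**Theorem 4.1.** *Assume (2), and let $\hat h_t$ be the exponentially weighted ERM with horizon $2\le s\le n$. Under arbitrary dependence,*
$$\frac1n\sum_{t=1}^n\big\{\mathbb E[L(X_t,\hat h_t)]-R_t(h_t^*)\big\}\le4\kappa^2s^{2\nu}+8B^2p\Big(\frac1s+\frac{2\log n}{n}\Big).$$
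*The same bound holds for $n^{-1}\sum_{t\le n}D_t$.*

For independent observations, the summands on the left equal $\mathbb E[E_t(\hat h_t)]$.

The corresponding bound of Brock and Nagler (2026a) holds at a fixed time with high probability and has order
$$\frac{\Gamma(2BL_G+\Gamma L_\beta)^2}{\gamma^2}\,s^{2\nu}+\frac ps\log^2n\,\log^2(1/\delta).$$
Here $\gamma$ and $\Gamma$ bound the spectrum of the target Gram matrix, and $L_G$ and $L_\beta$ are Hölder constants of the Gram matrices and the coefficients. That bound also requires exponential mixing and norm equivalence. Theorem 4.1 applies with $\kappa=L_\beta$, even if the Gram matrices are singular or change arbitrarily at every step.

### 4.2 Exponential Weights and Uniform Windows

The gap between profiles in Theorem 3.1 already affects rates in linear regression. Let $B=1$, and let $\mathcal M$ contain all independent sequences that follow the setup and satisfy (2). For a method that computes $\hat h_t$ from $X_1,\ldots,X_{t-1}$, define
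$$\mathcal R=\limsup_{n\to\infty}\ \sup_{\mathcal M}\ \frac1n\sum_{t=1}^n\mathbb E\big[R_t(\hat h_t)-R_t(h_t^*)\big].$$

**Theorem 4.2.** *Let $p\ge8$ and $0<\kappa\le p^{-(2\nu+1)}$. With absolute constants,*
$$\inf_{\text{all methods}}\mathcal R\ \asymp\ \inf_{\text{exponentially weighted ERM}}\mathcal R\ \asymp\ p^{2\nu/(2\nu+1)}\kappa^{2/(2\nu+1)}.$$
*In contrast, ERM on a uniform window of any fixed length satisfies*
$$\mathcal R\gtrsim p\,\kappa^{2/(2\nu+1)}.$$

Every window therefore loses a factor $p^{1/(2\nu+1)}$. A window can completely forget the evidence that a feature is irrelevant. The fit then uses that feature to imitate the drift and fails when the feature changes. Exponential weights discard such evidence gradually.

## 5 Nonparametric Regression

Let $\mathcal H_q=\{z\mapsto\beta^\top\Phi_q(z):\beta\in\Theta_q\}$ with $\Theta_q\subset\mathbb R^q$ compact and convex. Suppose that $Y_t$ and all hypotheses are bounded by $B$, and that $\Phi_q$ is bounded. The regression functions $h_t^*$ need not belong to the class. Define $A(q)=\max_{t\le n}\inf_{h\in\mathcal H_q}\|h-h_t^*\|_\infty^2$.

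**Corollary 5.1.** *Suppose $\|h_\tau^*-h_i^*\|_{L_2(P_i)}\le\kappa|\tau-i|^\nu$ for all $i,\tau$. Exponentially weighted ERM over $\mathcal H_q$ with $2\le s\le n$ satisfies*
$$\frac1n\sum_{t=1}^n\big\{\mathbb E[L(X_t,\hat h_t)]-R_t(h_t^*)\big\}\le8\kappa^2s^{2\nu}+8B^2q\Big(\frac1s+\frac{2\log n}n\Big)+4A(q).$$

In Brock and Nagler (2026a), the drift constant involves the inverse of the smallest eigenvalue of the Gram matrix and may grow with $q$. Here it does not depend on the basis.

For histograms on $[0,1)$ and $1$-Lipschitz regression functions, $A(q)\le q^{-2}$. For small $\kappa$, the choices $s\asymp\kappa^{-3/(3\nu+1)}$ and $q\asymp s^{1/3}$ give the rate $\kappa^{2/(3\nu+1)}$ once $n\ge s\log n$. No condition on the feature distributions is needed.

## 6 Discussion

Curvature is not needed for quadratic oracle drift over time. When only the movement of the oracles is controlled, the worst case is determined by $C(\omega)$ up to the last step, and renewal profiles have the smallest constant. When the risks are smooth in time, all weights give quadratic drift at most times.

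Curvature retains a role at a prescribed time, as Proposition 3.3 shows, and (1) remains useful there. Theorem 4.1 holds in expectation, and the lower bound of Theorem 4.2 concerns fixed window lengths. We leave open whether data-driven windows can close the gap to exponential weights.

**AI use statement.** This paper, including its proofs, was produced by an AI system.

## References

Azagra, D., Cappello, A., and Hajłasz, P. (2023). A geometric approach to second-order differentiability of convex functions. arXiv:2303.06265.

Brock, T. and Nagler, T. (2026a). Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598.

Brock, T. and Nagler, T. (2026b). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

Giesen, J., Mueller, J., Laue, S., and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NIPS*.

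Hanneke, S. and Yang, L. (2019). Statistical learning under nonstationary mixing processes. *AISTATS*.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69.

Huang, C. and Wang, K. (2025). A stability principle for learning under nonstationarity. *Operations Research*, 73(6).

Jacobsen, A. and Cutkosky, A. (2024). Online linear regression in dynamic environments via discounting. *ICML*.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, 28.

Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252.

Mohri, M. and Muñoz Medina, A. (2012). New analysis and algorithm for learning with drifting distributions. *ALT*.

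Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Wang, Y., Goude, Y., and Yao, Q. (2026). Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.

Zhao, P. and Zhang, L. (2021). Non-stationary linear bandits revisited. arXiv:2103.05324.

## A Extended Related Work

For exponential weights, inequality (6) below is a discounted form of the be-the-leader lemma (Kalai and Vempala, 2005). To our knowledge, the exact constant for general profiles and the renewal characterization are new.

Lemma C.1 combines the log-determinant argument of Hazan et al. (2007) with the discounted telescoping of Jacobsen and Cutkosky (2024). A bound similar to Theorem 4.1, for their regularized forecaster, can be extracted from their Theorem 3.1. We use the technique for plain constrained ERM and do not claim it as new. Wang et al. (2026) give a related analysis of recursive least squares with forgetting.

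Zhao and Zhang (2021) showed that a commonly used bias bound for windowed least squares fails under varying designs. Theorem 4.2 shows that windows are suboptimal in rate. Its lower bound for all methods is a standard application of Assouad's method.

Theorem 3.4 uses the fact behind Alexandrov's theorem that a convex function has a quadratic upper bound at most points; see Azagra et al. (2023). Giesen et al. (2012) use concavity of the optimal value in a related way to approximate solution paths. The passage to square roots follows the usual proof of Glaeser's inequality. The concentration argument for Theorem 3.5 is standard.

## B Proof of Main Results

### B.1 Oracle Drift

**Proof of Theorem 3.1.** By (5), every admissible $f$ satisfies $f_d\le\omega_d/\omega_0$. This bound is summable, and admissibility is preserved under coordinatewise limits. A diagonal argument and dominated convergence show that the minimum defining $C(\omega)$ is attained. Let $f$ be a minimizer.

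*(i)* Since all $E_i$ are nonnegative, comparing coefficients with (5) gives, for $t\ge2$,
$$F_t\ge\omega_0E_{t-1}+\sum_{d\ge1}f_dF_{t-d}.$$
Evaluate this at the weighted oracle for time $t$ and use $F_{t-d}\ge m_{t-d}$. We obtain
$$\omega_0D_t^\circ\le m_t-\sum_{d\ge1}f_dm_{t-d}.\tag{6}$$
For $t\le1$, both sides vanish. Summing over $t$ yields
$$\omega_0\sum_{t\le n}D_t^\circ\le\sum_{t\le n}m_t\Big(\omega_0C(\omega)+\sum_{d>n-t}f_d\Big)\le\omega_0C(\omega)\sum_{t\le n}m_t+\max_{t\le n}m_t\sum_dd\,f_d .$$
Multiplying (5) by $j$ and summing gives $\sum_ddf_d+\bar\omega\sum_df_d\le\bar\omega$. Hence $\sum_ddf_d\le\bar\omega\,\omega_0C(\omega)$, which proves (i).

*(ii)* Summing (5) over $j\ge1$ gives $\sum_df_d\le1-\omega_0$ for every admissible $f$. Equality holds exactly when all constraints are tight. This proves the first claim.

For a renewal profile, multiply (6) at time $t-j$ by $\omega_j$ and sum over $j\ge0$. On the right, $m_t$ has coefficient $\omega_0$. For $j\ge1$, the coefficient of $m_{t-j}$ is $\omega_j-\sum_{d\le j}f_d\omega_{j-d}=0$. Dividing by $\omega_0$ proves the second claim.

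*(iii)* Let $\mu$ denote the infimum in the statement. For each $d\ge0$ and $t>d+1$,
$$m_t\le F_t(\bar h_{t-1-d})\le\sum_j\omega_j\psi(|j-d|).$$
Thus $(m_t)$ is bounded and $\limsup_tm_t\le\mu$. The upper bound follows from (i).

For the lower bound, assume $\mu>0$ and fix $a_0\in(0,C(\omega))$. Let $\pi_J$ be the maximum of $\sum_{d\le J}f_d$ over $f_1,\ldots,f_J\ge0$ satisfying (5) for $j\le J$. The maximizers, extended by zero, are dominated by $\omega_d/\omega_0$, and their coordinatewise limit points are admissible. Therefore $\limsup_J\pi_J\le1-\omega_0C(\omega)$, and we can choose $J$ with
$$\omega_0a_0+\pi_J+\sum_{j>J}\omega_j<1.$$
Linear programming duality provides $a_1,\ldots,a_J\ge0$ with
$$\sum_{j=1}^J\omega_ja_j=\pi_J,\qquad\sum_{j=d}^J\omega_{j-d}a_j\ge1\quad(1\le d\le J).$$
Set $a_j=1$ for $j>J$ and $a_j=1/\omega_0$ for $j<0$. The sequence $a$ is bounded, and
$$\sum_{j\ge0}\omega_ja_j<1\le\sum_{j\ge0}\omega_ja_{j+d}\qquad\text{for all integers }d\ne0.\tag{7}$$
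For $d<0$, the term $j=0$ alone equals one. For $d>J$, the whole sum equals one.

Now let $X_i=i$ and $\mathcal H=\{g_\tau,o_\tau:\tau\in\mathbb Z\}$, with the bounded loss
$$L(i,g_\tau)=\mu\,a_{\tau-i},\qquad L(i,o_\tau)=\psi(|\tau-i|).$$
The hypotheses $\bar h_i=o_i$ are oracles with zero risk, and they satisfy the movement constraint. Weighted oracles exist: on times $1,\ldots,t$, the $g_\tau$ have finitely many distinct loss vectors, and every $o_\tau$ is dominated by one of $o_1,\ldots,o_t$.

As $t\to\infty$, uniformly in $\tau$,
$$F_{t+1}(g_\tau)=\mu\sum_{j\ge0}\omega_ja_{j+\tau-t}+o(1),\qquad F_{t+1}(o_\tau)\ge\mu-o(1).$$
For $\tau>t$, the second bound uses that $\psi$ is nondecreasing. By (7), $g_t$ is the unique minimizer of $F_{t+1}$ for all large $t$. Hence $D_{t+1}^\circ=\mu a_0$ for these $t$. Letting $a_0\uparrow C(\omega)$ completes the proof. ∎

**Proof of Corollary 3.2.** The upper bound follows from Theorem 3.1(ii) and (4). For the lower bound, use $F_{t+1}=\varrho F_t+\omega_0E_t$. Nonnegativity of $E_t$ and evaluation at the minimizer of $F_t$ give
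$$\varrho\,m_t\le m_{t+1}\le\varrho\,m_t+\omega_0D_t .$$
Iterating the second inequality down to $m_2=0$ yields $m_{t+1}\le\sum_j\omega_jD_{t-j}$. The first inequality then gives the claim. ∎

**Proof of Proposition 3.3.** Write $\epsilon=\kappa s^\nu$ and $g=\epsilon^{(2\nu+1)/(\nu+1)}$.

*Upper bound.* Let $k=\lfloor s\epsilon^{1/(\nu+1)}\rfloor\in[1,s]$. Then
$$\sum_{j<k}\omega_j=1-\varrho^k\ge\frac k{2s}\ge\frac{\epsilon^{1/(\nu+1)}}4 .$$
By (3), $F_t(\bar h_w)\le2\epsilon^2$. Hence some $i\in\{t-k,\ldots,t-1\}$ has $E_i(\bar h_w)\le8g$, and $D_t\le8g+2\kappa k^\nu\le10g$.

*Lower bound.* For lags $j\ge0$, set $c_j=\min\{\kappa j^\nu,\epsilon\}$ and $g_j=(g-\kappa j^\nu)_+/2$. At time $t-j$, let $Z=(1,c_j)/2$ with probability $1/6$, let $Z=(0,1)$ with probability $g_j$, and let $Z=0$ otherwise. Take noiseless responses with coefficient $(c_j,0)$. On the unit ball,
$$R_{t-j}(\beta)=\tfrac1{24}\big(\beta_1-c_j(1-\beta_2)\big)^2+g_j\beta_2^2 .$$
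The sequences $c_j$ and $2g_j$ are $\nu$-Hölder with constant $\kappa$, and the first term is $\tfrac12$-Lipschitz in $c_j$. Both drift conditions follow.

Let $\bar c$ and $v$ be the mean and variance of $c_j$ under the weights, and let $\bar g$ be the mean of $g_j$. The unconstrained minimizer of $R^w$ is
$$\beta_2=\frac{v}{v+24\bar g},\qquad\beta_1=\bar c\,(1-\beta_2).$$
It is a convex combination of $(\bar c,0)$ and $(0,1)$, so it lies in the unit ball.

The lag ranges $[1,s/2]$ and $[s,2s]$ each carry weight bounded below by an absolute constant. The values of $c_j$ on these ranges differ by at least $(1-2^{-\nu})\epsilon$, so $v\gtrsim\epsilon^2$.

Every weight is at most $2/s$, and at most $(g/\kappa)^{1/\nu}$ lags $j\ge1$ have $g_j>0$. Thus $\bar g\le g(g/\kappa)^{1/\nu}/s=\epsilon^2$. It follows that $\beta_2\gtrsim1$ and $D_t\ge g\beta_2^2/2\gtrsim g$. ∎

**Proof of Theorem 3.4.** We may assume $V>0$.

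*Convex representation.* Let $r_h$ interpolate $i\mapsto R_i(h)$ linearly on $[1,n]$, and continue its first and last pieces to all of $\mathbb R$. Define
$$\delta_i=\sup_h|R_{i+1}(h)-2R_i(h)+R_{i-1}(h)|,\qquad g(x)=\sum_{i=2}^{n-1}\delta_i\,(i-x)_+ .$$
The functions $g\pm r_h$ have nonnegative slope jumps, so they are convex. On $[i,i+1]$, we have $|r_h'|\le\operatorname{dis}(P_1,P_2)+\sum_{l\le i}\delta_l$ and $|g'|=\sum_{l>i}\delta_l$. Hence $g\pm r_h$ are also $V$-Lipschitz.

Put $u_h=g-r_h$ and $\Psi=\sup_hu_h$. Then $\Psi$ is finite, convex and $V$-Lipschitz. Moreover,
$$e_h:=\Psi-u_h=r_h-\inf_{h'}r_{h'}\ge0,\qquad e_h(t)=E_t(h).$$

*Exceptional times.* The second derivative of $\Psi+2g$ is a nonnegative measure $\Lambda$ of mass at most $4V$. The Hardy–Littlewood inequality on the line states that the union of all open intervals $I$ with $\Lambda(I)>a|I|$ has length at most $2\Lambda(\mathbb R)/a$.

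Take $\lambda=4V/(\eta n)$ and $a=2\lambda$. The union then has length at most $\eta n$. Let $\mathcal T_\eta$ consist of the times $t$ for which it contains $(t-1,t)$, so that $|\mathcal T_\eta|\le\eta n$.

For $t\notin\mathcal T_\eta$, choose $x\in(t-1,t)$ outside the union. Then $\Psi$ and $g$ are differentiable at $x$, and integration gives, for all $z$,
$$\big[\Psi(z)-\Psi(x)-\Psi'(x)(z-x)\big]+2\big[g(z)-g(x)-g'(x)(z-x)\big]\le\lambda(z-x)^2.\tag{8}$$
Both brackets are nonnegative.

*Comparison of excess risks.* Fix $h$ and $y\in\mathbb R$, and let $\zeta$ be a subgradient of $u_h$ at $y$. Set $v=\Psi'(x)-\zeta$ and $c=\Psi(x)-u_h(y)-\zeta(x-y)$. By (8),
$$0\le e_h(z)\le c+v(z-x)+\lambda(z-x)^2\qquad\text{for all }z.$$
Therefore $c\ge e_h(x)$, and the discriminant gives $|v|\le2\sqrt{\lambda c}$.

The choice $y=x$ has $c=e_h(x)$ and shows $\sqrt{e_h(z)}\le\sqrt{e_h(x)}+\sqrt\lambda|z-x|$ for all $z$. For general $y$, convexity of $\Psi$ gives $e_h(y)\ge c+v(y-x)$, so
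$$\big(\sqrt c-\sqrt\lambda|y-x|\big)^2\le e_h(y)+\lambda(y-x)^2 .$$
Together these bounds yield
$$\big|\sqrt{e_h(y)}-\sqrt{e_h(x)}\big|\le2\sqrt\lambda\,|y-x|\qquad\text{for all }y.\tag{9}$$

*Weighted risks.* Let $\bar\imath=\sum_iw_i\,i$, so that $\bar\imath<x<t$. Applying (9) at $y=t$ and $y=\bar\imath$ gives
$$\big|\sqrt{E_t(h)}-\sqrt{e_h(\bar\imath)}\big|\le2\sqrt\lambda\,(t-\bar\imath)\le2\sqrt{\lambda Q_w}.$$
Jensen's inequality for $g\pm r_h$ shows $|R^w(h)-r_h(\bar\imath)|\le\sum_iw_ig(i)-g(\bar\imath)$ for every $h$. By (8), the right side is at most $\lambda Q_w/2$. Hence $|E^w(h)-e_h(\bar\imath)|\le\lambda Q_w$, and
$$\big|\sqrt{E_t(h)}-\sqrt{E^w(h)}\big|\le3\sqrt{\lambda Q_w}.$$
Squaring proves the theorem. ∎

### B.2 Estimation Error

**Proof of Theorem 3.5.** Split the sample into consecutive blocks of length $b$, the last possibly shorter. By maximal coupling (Rio, 2017, Chapter 5), there are copies of the blocks such that the odd copies are independent and the even copies are independent. They all equal the original blocks outside an event of probability $n\beta(b)/b\le\delta$.

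Let $U=\log(4N_1N_\infty/\delta)$, and write $\hat R^v$ for the empirical risk with weights $v$. Fix $v$ and $h$ in $1/n$-nets of $\mathcal W$ and $\mathcal H$. Put $\varphi=L(\cdot,h)-L(\cdot,\bar h_v)$ and $a=b\|v\|_\infty U$. By (B1) and (B2), $|\varphi|\le1$ and $\mathbb E_{P_v}\varphi^2\le E^v(h)$.

The centered block sums of $v_i\varphi(X_i)$ are bounded by $2b\|v\|_\infty$. By Cauchy–Schwarz, their variances add up to at most $b\|v\|_\infty E^v(h)$. For each parity, Bernstein's inequality bounds the lower deviation of the coupled sum by
$$\sqrt{2aE^v(h)}+\tfrac43a\le\tfrac14E^v(h)+\tfrac{10}3a$$
with probability at least $1-e^{-U}$. With probability at least $1-2\delta$, all pairs in the nets therefore satisfy
$$\hat R^v(h)-\hat R^v(\bar h_v)\ge\tfrac12E^v(h)-7a .$$

Given $w$, choose net points $v$ and $h$ within $1/n$ of $w$ and $\hat h_w$. Since $\hat R^w(\hat h_w)\le\hat R^w(\bar h_v)$, the left side is at most $3/n$. Thus
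$$E^w(\hat h_w)\le E^v(h)+3/n\le14a+9/n\le37\,b\|w\|_\infty U,$$
where we used $\|w\|_\infty\ge1/n$ and $\|v\|_\infty\le2\|w\|_\infty$. Finally, Theorem 3.4 gives $E_t(\hat h_w)\le2E^w(\hat h_w)+72VQ_w/(\eta n)$. ∎

## C Linear Regression

### C.1 Oracle Drift and Excess Risk

**Lemma C.1.** *Let $\Theta\subset\mathbb R^p$ be compact and convex, and let $2\le s\le n$. Let $\mu_1,\ldots,\mu_n$ be probability measures with bounded support on which $|y|\le B$ and $\sup_{\beta\in\Theta}|\beta^\top z|\le B$. Define*
$$\ell_t(\beta)=\int(y-\beta^\top z)^2\,d\mu_t,\qquad S_t=\sum_{i\le t}\varrho^{t-i}\ell_i,\qquad S_t^*=\min_\Theta S_t .$$
*If $\beta^{(t)}$ minimizes $S_{t-1}$ over $\Theta$, where $S_0=0$, then*
$$\sum_{t=1}^n\ell_t(\beta^{(t)})\le S_n^*+\frac1s\sum_{t<n}S_t^*+8B^2p\Big(\frac ns+2\log n\Big).$$

**Proof.** Write $G_t=\int zz^\top d\mu_t$, $A_t=\sum_{i\le t}\varrho^{t-i}G_i$, $u=\beta^{(t+1)}-\beta^{(t)}$ and $\|u\|_A^2=u^\top Au$. First-order optimality and Cauchy–Schwarz give
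$$S_{t-1}(\beta^{(t+1)})\ge S_{t-1}^*+\|u\|_{A_{t-1}}^2,\qquad\ell_t(\beta^{(t+1)})\ge\ell_t(\beta^{(t)})-4B\|u\|_{G_t}+\|u\|_{G_t}^2 .$$
Since $S_t=\varrho S_{t-1}+\ell_t$, it follows that
$$\ell_t(\beta^{(t)})\le S_t^*-\varrho S_{t-1}^*+4B\|u\|_{G_t}-\|u\|_{A_t}^2.\tag{10}$$

Let $\bar G=n^{-1}\sum_tG_t$, and restrict all matrices to the range of $\bar G$. There $\tilde A_t=A_t+\varrho^t\bar G/s$ is positive definite. With $\xi_t=\operatorname{tr}(\tilde A_t^{-1}G_t)$, we have $\|u\|_{G_t}^2\le\xi_t\|u\|_{\tilde A_t}^2$ and $\|u\|_{\bar G}^2\le4B^2$. Maximizing over $\|u\|_{\tilde A_t}$ bounds the last two terms of (10) by $4B^2(\xi_t+\varrho^t/s)$.

Because $\tilde A_t-G_t=\varrho\tilde A_{t-1}$ and $x\le-\log(1-x)$,
$$\xi_t\le\log\det\tilde A_t-\log\det(\varrho\tilde A_{t-1}).$$
Using $\tilde A_n\preceq(1+ns)\tilde A_0$ and $\log(1/\varrho)\le2/s$, we get $\sum_t\xi_t\le2pn/s+p\log(1+n^2)$. Now sum (10) over $t$, and use $\sum_t\varrho^t/s\le1$ and $1+\log(1+n^2)\le4\log n$. ∎

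**Proof of Theorem 4.1.** Apply Lemma C.1 to each realization, with $\mu_t$ the point mass at $X_t$. Define
$$H_t=\sum_{i\le t}\varrho^{t-i}R_i(h_i^*),\qquad m^*=\max_{t\le n}\ \min_{h\in\mathcal H}\ \sum_{i\le t}\omega_{t-i}\|h-h_i^*\|_{L_2(P_i)}^2 .$$
The expectation of a minimum is at most the minimum of the expectations, so $\mathbb E[S_t^*]\le H_t+sm^*$. This step uses only the marginal laws. Moreover,
$$H_n+\frac1s\sum_{t<n}H_t=\sum_{t\le n}(H_t-\varrho H_{t-1})=\sum_{t\le n}R_t(h_t^*).$$
Since $s+n-1\le2n$, we obtain
$$\frac1n\sum_{t=1}^n\big\{\mathbb E[L(X_t,\hat h_t)]-R_t(h_t^*)\big\}\le2m^*+8B^2p\Big(\frac1s+\frac{2\log n}n\Big).\tag{11}$$
Choosing $h=h_t^*$ as in (3) gives $m^*\le2\kappa^2s^{2\nu}$. The bound for $D_t$ follows in the same way with $\mu_t=P_t$. ∎

### C.2 Exponential Weights and Uniform Windows

**Proof of Theorem 4.2.** The upper bound is Theorem 4.1 with $s=(p/\kappa^2)^{1/(2\nu+1)}$.

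*All methods.* Let $b=\lceil(2p/\kappa^2)^{1/(2\nu+1)}\rceil\ge p^2$ and $\rho^2=p/(8b)$. Let $Z_t$ be uniform on the standard basis, and let $Y_t\in\{-1,1\}$ have conditional mean $\beta_t^{*\top}Z_t$, where
$$\beta_{t,l}^*=\rho\,\sigma_{\lceil t/b\rceil,l}\,\chi_t,\qquad\chi_t=|\sin(\pi t/b)|.$$
The signs $\sigma_{k,l}$ are drawn independently and uniformly. We have $\|\beta_t^*\|_2^2\le p\rho^2\le1$. Between times $i$ and $\tau$, each coordinate changes by at most $\pi\rho(|\tau-i|/b)^\nu\le\kappa|\tau-i|^\nu$. Every choice of signs therefore gives a member of $\mathcal M$.

The Kullback–Leibler divergence between $\{-1,1\}$-valued variables with means $\pm x$ is at most $4x^2$ for $|x|\le1/2$. Flipping one sign thus changes the law of the data by a divergence of at most $4b\rho^2/p=1/2$. By Pinsker's inequality, every test for that sign errs with probability at least $1/4$.

The excess risk of $h$ equals $p^{-1}\sum_l(h(e_l)-\beta_{t,l}^*)^2$. Its expectation at time $t$ is consequently at least $\rho^2\chi_t^2/4$ for any method. Averaging over $t$ gives $\mathcal R\ge p/(64b)$, as required.

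*Short windows.* Let $s_0=\lceil\kappa^{-2/(2\nu+1)}\rceil\ge p^2$, and suppose $s\le s_0$. Repeat the construction with $\rho^2=p/(8s_0)$, $\chi_t=1$, and signs that are constant over time. The window contains at most $s_0$ observations, so the same argument gives $\mathcal R\ge p/(32s_0)\gtrsim p\kappa^{2/(2\nu+1)}$.

*Long windows: construction.* Suppose $s>s_0$. Define
$$b=3\lceil s/p\rceil,\quad N=\lfloor s/b\rfloor,\quad T=(N-1)b,\quad\epsilon=\frac{\kappa^{1/(2\nu+1)}}{20},\quad a^2=\frac{(N-1)\epsilon^2}{400}.$$
Since $3s/p\le b\le4s/p$, we have $2\le N\le p/3$, $N-1\ge p/12$ and $T\ge s/3$. Also $\epsilon\le1/(20p)$.

We use $N+4\le p$ coordinates. One is denoted by $\star$, and the others are indexed by the residues $l$ modulo $N+3$. Set
$$\theta_t=\epsilon\sin(2\pi t/T),\qquad\beta_t^*=\theta_te_\star,\qquad Y_t=\beta_t^{*\top}Z_t .$$
For $t$ in block $k=\lceil t/b\rceil$, let $U_k=\{k,k+1,k+2,k+3\}$ and
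$$Z_t=\begin{cases}\tfrac12\big(e_\star+\theta_t\sum_le_l\big),&t\equiv0\pmod3,\\[2pt] e_k,&t\equiv1\pmod3,\\[2pt] a\sum_{l\in U_k}e_l,&t\equiv2\pmod3.\end{cases}$$
All features have norm at most one. Since $T\ge s_0/3$, we have $2\pi\epsilon\le\kappa T^\nu$, and hence
$$|\theta_\tau-\theta_i|\le2\pi\epsilon\,(|\tau-i|/T)^\nu\le\kappa|\tau-i|^\nu .$$
This deterministic sequence belongs to $\mathcal M$.

*Long windows: the minimizer.* Fix $t>s$ in block $k$. The window lies within blocks $k-N-1,\ldots,k$. It fully contains blocks $k-N+1,\ldots,k-1$, whose residues form the complement of $U_k$.

Consider the feasible coefficient $e_{k+1}$. It fits every observation of the first type exactly. It also fits those of the second type in the window, because no block there has residue $k+1$. On the third type it incurs loss $a^2$, and only in blocks $k-2$, $k-1$ and $k$. Its total loss on the window is therefore at most $ba^2$, and the same holds for any minimizer $\hat\beta$.

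Let $\sigma=\sum_l\hat\beta_l$, summed over the residues. The full blocks contain $T/3\ge3$ equally spaced times of the first type, covering one period of $\theta$. Over these times, $\sum_i\theta_i=0$ and $\sum_i\theta_i^2=T\epsilon^2/6$. Thus
$$ba^2\ge\frac14\sum_i\big(\hat\beta_\star+\theta_i(\sigma-1)\big)^2\ge\frac{T\epsilon^2}{24}(\sigma-1)^2,$$
which gives $|\sigma-1|\le1/4$.

The observations of the second type give $ba^2\ge(b/3)\sum_{l\notin U_k}\hat\beta_l^2$. By Cauchy–Schwarz,
$$\Big|\sum_{l\notin U_k}\hat\beta_l\Big|\le a\sqrt{3(N-1)}\le\frac14 .$$
Consequently $\sum_{l\in U_k}\hat\beta_l\ge1/2$. At every $t>s$ of the third type, the excess risk is therefore at least $a^2/4$. We conclude that $\mathcal R\ge a^2/12\gtrsim p\kappa^{2/(2\nu+1)}$. ∎

## D Nonparametric Regression

**Proof of Corollary 5.1.** The derivation of (11) does not use $h_t^*\in\mathcal H$. It therefore applies with features $\Phi_q(Z_t)$ and dimension $q$. For $h\in\mathcal H_q$ and $i\le t$,
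$$\|h-h_i^*\|_{L_2(P_i)}^2\le2\|h-h_t^*\|_\infty^2+2\kappa^2(t-i)^{2\nu}.$$
Weighting by $\omega_{t-i}$, summing as in (3) and minimizing over $h$ gives $m^*\le2A(q)+4\kappa^2s^{2\nu}$. Substituting this into (11) proves the claim. ∎
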